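# Learning to Wait: Sharp Convergence Analysis of Softmax Policy Gradient for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient for a finite-time Markov decision process can train all epochs simultaneously, or one epoch at a time in backward order. Klein, Weissmann and Döring compared the two schemes through upper bounds and one experiment, the optimal stopping of a die. We determine how they compare on the class of problems containing that experiment: stopping a sequence of i.i.d. offers.

The initial policy reaches epoch $h$ with probability $2^{-h}$. Nevertheless, simultaneous softmax policy gradient with exact gradients solves every such problem in polynomial time, without restarts or regularisation. For $S$ possible offers, horizon $H$ and accuracy $\epsilon$, its worst-case training time is $SH^3/\epsilon^2$ up to subpolynomial factors. Backward training needs time of order $SH^2/\epsilon$ with restarts, and exponential time with a uniform roll-in. For exponentially distributed offers, simultaneous training becomes asymptotically optimal at time $H^{\varphi^2+o(1)}$, where $\varphi$ is the golden ratio.

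## 1 Introduction

Softmax policy gradient (PG) converges to an optimal policy in tabular Markov decision processes (MDPs) with exploring starts (Agarwal et al., 2021), and its error decays like $1/n$ (Mei et al., 2020). The constant in this rate depends on the smallest probability that an optimal action receives during training. Li et al. (2023) showed that the running time can be doubly exponential in the effective horizon. The rate alone therefore does not tell us which problems the method solves efficiently.

For finite-time MDPs, Klein et al. (2024a) analysed *simultaneous PG*, which updates all epochs together, and introduced *dynamic PG*, which trains them backwards. Their bounds scale with $H^5$ and $H^3$ respectively, but the first contains the unknown constant. They illustrate the difference by stopping a die with $H=5$ throws, and suggest that it grows with $H$. This article asks: **how long does simultaneous PG need to learn when to stop an i.i.d. sequence, and how much does backward training save?**

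One might expect an exponential answer. If a prize appears with probability $1/H$ in each epoch, the optimal policy reaches the last epoch with constant probability, while the uniform policy does so with probability $2^{1-H}$. In addition, each epoch first learns to accept mediocre offers, because its successors are still untrained. This deprives those successors of gradient signal.

To our knowledge, earlier results do not settle the question. Bhandari and Russo (2024) prove gradient domination for discounted stopping with stationary threshold policies and an exploratory start distribution. Robertson et al. (2025) prove asymptotic convergence of REINFORCE in finite-time MDPs. Hu et al. (2026) obtain linear rates for projected PG under a uniform lower bound on the visitation probabilities, which fails here. Polynomial bounds are known for other algorithms, such as natural PG (Barua and Khodadadian, 2026) and discounted dynamic PG (Klein et al., 2024b).

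We prove a polynomial bound for unmodified simultaneous PG that contains no model-dependent constant, together with a lower bound having the same exponents. For exponential offers we also find the exact exponent of the training time, which is irrational.

The analysis does not use gradient domination. We give each epoch a clock that runs at the rate at which the epoch is visited. On this clock the epoch plays a soft threshold rule, and its threshold is the average of its past continuation values. This is a version, for moving rewards, of the logarithmic regret of softmax PG in bandits (Mei et al., 2020; Walton, 2020; see Baudry et al., 2025, for two stochastic arms). We then follow the thresholds through the epochs using barriers and a first-contact argument, as in comparison principles for differential equations.

## 2 Finite-time optimal stopping and policy gradient methods

Let $\nu$ be a probability measure with full support on a set of $S$ *offers*, and let $X\sim\nu$. Each offer carries a reward. We write $x$ for both the offer and its reward; different offers may carry equal rewards.

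In each epoch $h=0,\dots,H-1$ the player sees an independent offer and either accepts it, which ends the game, or continues. A player who declines all $H$ offers must take one further draw, worth $x_0:=\mathbb E X$. Set
$$F(x)=\mathbb P(X\le x),\qquad q=1-F,\qquad G(x)=\mathbb E(X-x)_+,\qquad \Gamma(x)=x+G(x).$$
With $y_k=\Gamma^k(x_0)$, backward induction gives the optimal value $V^*=y_H$ (cf. Moser, 1956).

The tabular softmax policy has one parameter for each epoch, offer and action. If $z_h(x)$ is the parameter for accepting minus the parameter for continuing, the acceptance probability is $p_h(x)=1/(1+e^{-z_h(x)})$. The values and visitation probabilities are
$$v_H=x_0,\qquad v_h=\mathbb E\big[p_h(X)X+(1-p_h(X))v_{h+1}\big],\qquad \rho_h=\prod_{j<h}\mathbb E[1-p_j(X)].$$

**Simultaneous Policy Gradient.** Gradient ascent on $v_0$ with step size $\eta$ (Algorithm 1 of Klein et al., 2024a) changes $z_h(x)$ by $2\eta\rho_h\nu(x)p_h(x)(1-p_h(x))(x-v_{h+1})$. Equivalently,
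$$z_h^{(n+1)}(x)=z_h^{(n)}(x)+\frac{\eta\,\rho_h^{(n)}\,\nu(x)\,\big(x-v_{h+1}^{(n)}\big)}{1+\cosh z_h^{(n)}(x)}.\tag{1}$$
The *training time* of $N$ steps is $\eta N$.

**Dynamic Policy Gradient.** Their Algorithm 2 performs, for $h=H-1,\dots,0$, a total of $N_h$ updates of epoch $h$ with step size $\eta_h$, while the later epochs are frozen. With *restarts*, epoch $h$ is started from $\nu$, and $\rho_h^{(n)}$ in (1) is replaced by $1$. With a *uniform roll-in*, the epoch is reached by running the uniform policy, and $\rho_h^{(n)}$ is replaced by $2^{-h}$. The training time is $\sum_h\eta_hN_h$.

**Assumption 2.1.** Gradients are exact and the initial policy is uniform. Rewards lie in $[0,1]$ and step sizes in $(0,1]$. Rewards in $[0,R^*]$ with step sizes at most $1/R^*$ reduce to this case by scaling.

Throughout, $C$ denotes a universal constant that may change from line to line.

## 3 Worst-case convergence with exact gradients

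### 3.1 Simultaneous Policy Gradient

Our first main result holds for every law of the offers.

**Theorem 3.1.** *Let $\epsilon\in(0,1]$. Simultaneous PG satisfies $V^*-v_0^{(N)}\le\epsilon$ whenever*
$$\frac{\eta N}{\log^2(2+\eta N)}\ \ge\ \frac{SH^3}{\epsilon^2}\,\exp\Big(C\sqrt{\log(2H/\epsilon)}\Big).$$

The proof in Appendix B.1 has three steps.

1. An epoch with enough successors raises its threshold to $x$ within a local time of order $S\big(G(x_0)^{-2}+\int_{x_0}^xG^{-3}\big)$, up to logarithms.
2. The levels reached in this way stay close to the optimal thresholds $y_k$.
3. A recursion for the regret of consecutive epochs closes the remaining gap.

None of the three exponents can be improved.

**Theorem 3.2.** *Let $H\ge100$, $0<\epsilon\le1/8$ and $S\ge C\log^2(H/\epsilon)$. There is a law on $S$ offers such that $V^*-v_0^{(N)}>\epsilon$ whenever $\eta N\le10^{-5}SH^3/\epsilon^2$.*

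In the hard instance almost every offer is worth $1/2$, and there is a rare prize. Rare worthless offers initially keep the continuation value just below $1/2$. Each epoch then spends a local time of order $SH^2/\epsilon^2$ accepting the common offer, and a constant fraction of the epochs must pay this cost.

**Remark 3.3.** In the dice example of Klein et al. (2024a), declining every offer pays $0$. Theorem 3.1 holds under that convention with error $\epsilon+\lceil\log_2(4H/\epsilon)\rceil/H$; see the end of Appendix B.1.

### 3.2 Dynamic Policy Gradient

For the comparison we record the simpler bounds for backward training. Part (i) has the same order in $H$ and $\epsilon$ as Theorem 3.5 of Klein et al. (2024a).

**Proposition 3.4.**

*(i) With restarts, dynamic PG is $\epsilon$-optimal if $\eta_hN_h\ge SH/\epsilon$ for all $h$.*

*(ii) For $S,H\ge2$ and $\epsilon\le1/240$, there is a law on which $\epsilon$-optimality with restarts requires $\sum_{h<H/2}\eta_hN_h\ge SH^2/(C\epsilon)$.*

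*(iii) With a uniform roll-in, the error on the instance of Theorem 3.2 exceeds $\epsilon$ unless $\max_h\eta_hN_h>2^{H/4}$.*

### 3.3 Comparison of the algorithms

Up to subpolynomial factors, the worst-case training times are as follows.

| Algorithm | Restarts | Training time |
|---|---|---|
| Dynamic PG | yes | $SH^2/\epsilon$ |
| Simultaneous PG | no | $SH^3/\epsilon^2$ |
| Dynamic PG, uniform roll-in | no | at least $2^{H/4}$ |

Backward training with restarts thus saves a factor $H/\epsilon$. With a uniform roll-in, the ranking is reversed by an exponential factor. Simultaneous PG improves its own roll-in, since an epoch that has learned to wait passes more visits to its successor.

With the step sizes $\eta=1/(5H^2)$ and $\eta_h=1/(2(H-h))$ of Klein et al. (2024a), the first two rows become $SH^3/\epsilon$ and $SH^5/\epsilon^2$ steps. Their powers of $H$ are therefore the true worst-case powers on this class. For simultaneous PG, however, a bound that is uniform over the class must have order $\epsilon^{-2}$ rather than $\epsilon^{-1}$.

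## 4 Convergence analysis for exponential offers

We now turn to a classical law. Let $\xi$ be standard exponential and $\lambda=\lceil\log H\rceil$. To obtain a finite MDP we round and truncate:
$$X=\min\{\lfloor\lambda\xi\rfloor/\lambda,\ 2\lambda\}.$$
Let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.1.** *Fix $a>0$ and let $H\to\infty$, with $\eta\le1/(2\lambda)$ and $\eta N=H^{a+o(1)}$. Then $V^*=(1+o(1))\log H$, and simultaneous PG satisfies*
$$\frac{v_0^{(N)}}{V^*}\longrightarrow\min\Big\{1,\frac a{\varphi^2}\Big\}.$$

Until the horizon is exhausted, training for time $t$ therefore earns as much as optimal play with $t^{1/\varphi^2+o(1)}$ offers, where $1/\varphi^2\approx0.382$.

An informal calculation explains the exponent. Suppose that thresholds reach $x$ at local time $e^{\gamma x}$. An epoch with threshold $x$ has then accepted each offer $w<x$ for a time $e^{\gamma w}$. This has two effects.

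- The epoch has withheld a fraction $\frac\gamma{\gamma-1}e^{-x}$ of its visits from its successor, whose threshold trails by $e^{-x}/(\gamma-1)$.
- The premature acceptances have lowered the epoch's average value by $e^{-x}/(\gamma-1)^2$.

These two amounts must add up to the worth $G(x)\approx e^{-x}$ of one extra offer. Hence
$$\frac1{\gamma-1}+\frac1{(\gamma-1)^2}=1,$$
which gives $\gamma=1+\varphi=\varphi^2$. Appendix C proves the theorem by constructing barriers on both sides of this value.

## 5 Conclusion and Future Work

We have determined the worst-case exponents of both training schemes for i.i.d. optimal stopping, and the exact exponent of simultaneous training for exponential offers. On this class, exponentially small initial visitation probabilities cost only polynomial time.

A subpolynomial gap remains between Theorems 3.1 and 3.2, and all results assume exact gradients. It would be interesting to know whether sampling changes the exponents, and which Markovian stopping problems still admit polynomial bounds.

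## A Preliminary results

The functions $G$ and $\Gamma$ are convex and 1-Lipschitz, with right derivatives $-q$ and $F$. We shall use
$$G(\Gamma(x))\ge F(x)G(x),\qquad y_k\le x+kG(x)\ \text{ for }x\ge x_0,\qquad F(x_0)\ge G(x_0)/2.\tag{2}$$
These follow, respectively, from convexity, from monotonicity of $G$ and $\Gamma$, and from $G(x_0)=\mathbb E(x_0-X)_+\le F(x_0)$.

The update (1) moves $p_h(x)$ in the direction of $x-v_{h+1}$. By backward induction, each $v_h^{(n)}$ is therefore nondecreasing in $n$. In particular $v_h^{(n)}\ge v_h^{(0)}=x_0$.

The *clock* of epoch $h$ is $t_h^{(n)}=\eta\sum_{i<n}\rho_h^{(i)}$. For $t\in[t_h^{(n)},t_h^{(n+1)})$, let $z_h(t,x)$, $p_h(t,x)$ and $v_h(t)$ denote the $n$-th iterates, and let $c_h(t)=v_{h+1}^{(n)}$. Define
$$b_h(t)=\frac1t\int_0^tc_h,\qquad \beta_h(t)=\frac1t\int_0^tv_h,\qquad P_h(t,x)=\int_0^tp_h(s,x)\,ds,\qquad \tau_h(t)=t-\mathbb EP_h(t,X).$$
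We call $b_h$ the *threshold*. Both $b_h$ and $\beta_h$ are continuous and nondecreasing.

The map $\tau_h$ converts the clock of epoch $h$ into that of epoch $h+1$, so $c_h=v_{h+1}\circ\tau_h$. Integrating the recursion for $v_h$ gives
$$t\beta_h(t)=\mathbb E[XP_h(t,X)]+\tau\beta_{h+1}(\tau),\qquad\tau=\tau_h(t).\tag{3}$$

Fix $t_*\ge1$ and put
$$L=\log(1+4t_*),\qquad\Lambda=3+12L,\qquad R=S\Lambda L.$$
We repeatedly use that $\int_0^{t_*}\Lambda(1+\kappa s)^{-1}ds\le\Lambda L/\kappa$ for $0<\kappa\le1$. The index $h$ is dropped when the epoch is clear.

**Lemma A.1.** *Every clock tends to infinity. Fix an epoch and an offer $x$, and let $U(t)=\nu(x)\,t\,(x-b(t))$. For $t\le t_*$:*

*(i) $|z(t,x)|\le\nu(x)t/2$ and $e^{|z(t,x)|}\le1+4\nu(x)t$;*

*(ii) if $U(t)\ge0$, then $p(t,x)\ge1/2$;*

*(iii) $|p(t,x)-\mathbf 1_{\{U(t)>0\}}|\le\Lambda/(1+|U(t)|)$;*

*(iv) $\big|\int_0^tp\,dU-U(t)_+\big|\le3\Lambda L$.*

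*Proof.* Let $\psi(z)=z+\sinh z$ and $\delta_i=U(t^{(i+1)})-U(t^{(i)})$. Then $|\delta_i|\le\nu(x)(t^{(i+1)}-t^{(i)})\le1$, and (1) reads $z_{i+1}-z_i=\delta_i/\psi'(z_i)$. Since $\psi'\ge2$ and $|\psi''|\le\psi'$, we have $|z_{i+1}-z_i|\le|\delta_i|/2$ and
$$|\psi(z_{i+1})-\psi(z_i)-\delta_i|\le2|\delta_i|\,|z_{i+1}-z_i|\le|\delta_i|.\tag{4}$$
Summing these bounds and using $|\psi(z)|\ge(e^{|z|}-1)/2$ gives (i), on the whole range of the clock. In particular $1-p\ge1/(2+4t)$. Divergence of the clocks follows by induction on $h$.

(ii) Let $n$ be the first index with $z_n<0$, if there is one. Convexity of $\psi$ on $[0,\infty)$ gives $\psi(z_{n-1})\ge U(t^{(n-1)})$ and $\delta_{n-1}<-z_{n-1}\psi'(z_{n-1})\le-\psi(z_{n-1})$. Hence $U(t^{(n)})<0$. As $U$ is concave with $U(0)=0$, it stays negative afterwards.

(iii) The sequence $\delta_i$ changes sign at most once. By (i), the total variation of $z$ up to $t_*$ is thus at most $3L$. Now (4) yields $|\psi(z(t,x))-U(t)|\le1+6L$.

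If $|U|\le2+12L$, the claim is trivial. Otherwise $z$ has the sign of $U$ and $e^{|z|}\ge|\psi(z)|\ge|U|/2$, which implies the claim.

(iv) We have $\int_0^t\mathbf 1_{\{U>0\}}dU=U(t)_+$, and concavity gives $\int_0^t|dU|/(1+|U|)\le3L$. Apply (iii). ∎

**Lemma A.2.** *Let $0<t\le t_*$, $b=b_h(t)$ and $\tau=\tau_h(t)$. Then*
$$v_h(t)\ge\beta_h(t)\ge\Gamma(b)-3R/t\qquad(h\le H-1),\tag{5}$$
$$\tau\big(\Gamma(b_{h+1}(\tau))-b\big)\le\mathbb E[(b-X)_+P_h(t,X)]+7R\qquad(h\le H-2).\tag{6}$$

*Proof.* We have $t\beta_h(t)=tb+\sum_x\int_0^tp\,dU$, so (5) follows from Lemma A.1(iv).

For (6), write
$$\tau(\beta_{h+1}(\tau)-b)=\sum_x\nu(x)\int_0^t(1-p)(c-b)\,ds.$$
If $x\le b$, then $\int_0^t(c-b)=0$ shows that the summand equals $\nu(x)(b-x)P(t,x)+\int_0^tp\,dU$. The last integral is at most $3\Lambda L$.

If $x>b$, the summand equals $\nu(x)(x-b)\int_0^t(1-p)\,ds+\int_0^tp\,dU-U(t)$. Since $U(s)\ge\nu(x)s(x-b)$ for $s\le t$, this is at most $4\Lambda L$.

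Sum over $x$ and apply (5) to epoch $h+1$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Assume $G(x_0)>0$, since otherwise the initial policy is optimal. We work on the interval $\{x\ge x_0:G(x)>0\}$, which $\Gamma$ maps into itself by (2). A subscript $0$ on a function denotes evaluation at $x_0$. Put $K=80R$ and define
$$D=\frac K{G^2}-\frac{2R}G,\qquad T(x)=D_0+\frac{18R}{G_0}+\int_{x_0}^x\frac{2D}G,\qquad B=T-D,\qquad A(x)=9R+\int_{x_0}^x(D-qT).$$
The function $T(x)$ is the local time allowed for the threshold to reach $x$. At that moment, $B$ will bound the clock of the successor from below, and $A$ will bound the cost of premature acceptances from above.

Note that $K/2\le G^2D\le K$ and $K\le G_0^2T_0\le2K$.

**Lemma B.1.**

*(i) $qT\le D$. In particular, $A$ is nondecreasing.*

*(ii) $B>0$, and $\alpha:=A/B$ satisfies $\alpha\le G/2$.*

*(iii) If $x_0\le x'\le x$ and $\Gamma(x')\le x+G(x)/2$, then $T(x')\le B(x)$.*

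*Proof.* (i) Differentiation gives $B'=FT'-2Rq/G^2$. By (2), $F_0T_0/2\ge20R/G_0=B_0+2R/G_0$. Therefore
$$B(x)\le\frac{F_0T_0}2+\int_{x_0}^xF\,dT-\frac{2R}{G(x)}.\tag{7}$$
This implies $B\le FT$, which is equivalent to $qT\le D$.

(ii) The function $W=GB-2A$ vanishes at $x_0$ and satisfies $W'=qB-2Rq/G$. Hence
$$(GW)'=2q(A-R)\ge0,\tag{8}$$
and $W\ge0$.

(iii) Let $g=G(x)$, $g'=G(x')$ and $r=g/g'$. The hypothesis says $x-x'\ge g'(1-r/2)$. The derivative $T'=2KG^{-3}-4RG^{-2}$ is a positive decreasing function of $G\in(0,1]$, and $G$ lies below its chord on $[x',x]$. Integrating along the chord gives
$$T(x)-T(x')\ge\Big(1-\frac r2\Big)\Big(\frac{K(1+r)}{g^2}-\frac{4R}g\Big)=D(x)+\frac{1-r}g\Big(\frac K{2g'}-2R\Big)\ge D(x).\qquad∎$$

Let $u_0=x_0$, and let $u_k$ be the smallest $x\ge u_{k-1}$ with $x+\alpha(x)=\Gamma(u_{k-1})$. It exists and is at most $\Gamma(u_{k-1})$, by the intermediate value theorem. Thus $u_k\le y_k$. We write $G_k=G(u_k)$, and similarly for the other functions. By construction,
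$$u_k-u_{k-1}=G_{k-1}-\alpha_k\ge G_{k-1}/2,\qquad x+\alpha(x)\le\Gamma(u_{k-1})\ \text{ for }x\in[x_0,u_k].\tag{9}$$

If $u_{j-1}\le w\le x\le u_j$, then $\Gamma(w)\ge x$, so $G(w)\ge\max\{G(x),x-w\}$. Integrating $T'\le2KG^{-3}$ gives $T(x)-T_{j-1}\le3K/G(x)^2$. Consequently
$$T(x)\le(3k+2)K/G(x)^2\qquad\text{for }x\in[x_0,u_k].\tag{10}$$

Call an epoch *on schedule up to $x$* if $T(x)\le t_*$ and $b(T(w))\ge w$ for all $w\in[x_0,x]$. Write $\hat w=\max\{w,x_0\}$.

**Lemma B.2.** *Suppose an epoch is on schedule up to $x$, and let $t=T(x)$. Then $\mathbb E[(x_0-X)_+P(t,X)]\le R$, and every offer $w\le x$ satisfies*
$$P(t,w)\le T(\hat w)-\frac{T_0}2\mathbf 1_{\{w\le x_0\}}+\frac{2\Lambda L}{\nu(w)G(\hat w)}.$$

*Proof.* The first claim follows from $b\ge x_0$ and Lemma A.1(iii).

For the second, we have $T'/T\le2/G$, and $G$ is 1-Lipschitz. For $w'\in[\hat w,x]$ this gives
$$\frac{T(\hat w)}{T(w')}\ge\Big(1-\frac{w'-\hat w}{G(\hat w)}\Big)_+^2\ge1-\frac{2(w'-\hat w)}{G(\hat w)}.$$
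At time $s=T(w')$ we therefore have $s(b(s)-w)\ge G(\hat w)(s-T(\hat w))/2$. Integrate Lemma A.1(iii) over $[T(\hat w),t]$.

On $[0,T(\hat w)]$ use $p\le1$. If $w\le x_0$, use $p\le1/2$ instead, which holds because $c\ge x_0$. ∎

**Lemma B.3.** *If $h\le H-1-k$, $x\in[x_0,u_k]$ and $T(x)\le t_*$, then $b_h(T(x))\ge x$.*

*Proof.* We use induction on $k$. The case $k=0$ is $b_h\ge x_0$.

Suppose the claim fails for some $k\ge1$ and $h$, and let $x$ be the infimum of the levels at which it fails. By continuity, epoch $h$ is on schedule up to $x$, and $b_h(t)=x$ at $t=T(x)$.

For $w\in[x_0,x]$, Lemma B.2, integration by parts and (7) give
$$\mathbb E[P_h(t,X);X\le w]\le F(w)T(w)-\int_{x_0}^wF\,dT-\frac{F_0T_0}2+\frac{2R}{G(w)}\le(FT-B)(w).$$
Taking $w=x$ shows that $\tau:=\tau_h(t)\ge\mathbb E[t-P_h(t,X);X\le x]\ge B(x)$. Since $FT-B=A'$, integrating over $w$ shows that
$$\mathbb E[(x-X)_+P_h(t,X)]\le R+A(x)-9R.$$

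By (6), the threshold $b'=b_{h+1}(\tau)$ satisfies $\Gamma(b')<x+\alpha(x)$. Choose $x'>b'$ with $\Gamma(x')<x+\alpha(x)$. Then $x'<x$, and $x'<u_{k-1}$ by (9).

Lemma B.1(iii) gives $T(x')\le B(x)\le\tau$. The induction hypothesis for epoch $h+1$ now yields $b'\ge x'$, a contradiction. ∎

From now on let $g=\epsilon/(2H)$ and $\ell=\log(4H/g)$.

**Lemma B.4.** *If $k\le H-1$ and $G(y_k)\ge g$, then $G_k\le e^{C\sqrt\ell}G(y_k)$.*

*Proof.* Let $k\ge1$ and $\vartheta_j=\alpha_j/G_j\le1/2$. By the first inequality in (2), $\Gamma$ is nonexpansive for the metric $dx/G(x)$. In this metric, the distance from $u_j$ to $\Gamma(u_{j-1})=u_j+\alpha_j$ is at most $2\vartheta_j$. Hence
$$\log\frac{G_k}{G(y_k)}=\int_{u_k}^{y_k}\frac qG\le2q_k\sum_{j=1}^k\vartheta_j.\tag{11}$$

Let $M=e^{\sqrt\ell}$. Let $i$ be the first index in $\{1,\dots,k\}$ with $B_i\ge D_i/(Mq_k)$, and set $i=k$ if there is none.

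For $1\le j<i$, Lemma B.1(iii) gives
$$T_j/T_{j-1}\ge T_j/B_j\ge1+Mq_k\ge(1+M)^{q_k}.$$
By (10), $T_k/T_0\le e^{2\ell}$. Thus $q_k(i-1)\le2\sqrt\ell$.

For the remaining indices consider $\Phi=G(GB-A)=GW+GA$. It lies between $G^2B/2$ and $G^2B$. By (8), $\Phi'\ge q(A-2R)\ge qA/2$. Together with (9), this gives for $j<k$
$$\Phi_{j+1}-\Phi_j\ge q_kA_jG_j/4\ge q_k\vartheta_j\Phi_j/4.$$
If $i<k$, then $\Phi_i\ge K/(4Mq_k)$, whereas $\Phi_k\le G_k^2T_k\le K/q_k$ by Lemma B.1(i). Therefore $q_k\sum_{i\le j<k}\vartheta_j\le8\log(4M)$.

Inserting both estimates and $q_k\vartheta_k\le1/2$ into (11) proves the lemma. ∎

*Proof of Theorem 3.1.* Take $t_*=\eta N$. If $G(x_0)<g$, then $V^*\le x_0+\epsilon/2$ by (2), and we are done. Otherwise let $m\le H-1$ be the largest index with $G(y_m)\ge g$. Then $V^*\le y_{m+1}+\epsilon/2$. Define
$$Z_k=\max_{0\le t\le t_*}t\,\big(y_k-b_{m-k}(t)\big),\qquad0\le k\le m.$$
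We have $Z_0=0$, and (5) gives
$$y_{m+1}-v_0^{(N)}\le(Z_m+3R)/t_*.\tag{12}$$

**Step 1: a recursion.** Let $\zeta=1/(4\ell)$ and $a_k=u_k-\zeta G_k>u_{k-1}$. We claim that, for $1\le k\le m$,
$$Z_k\le\max\Big\{\frac{CH^2R}{G_k},\ \frac{F(y_{k-1})}{F(a_k)}Z_{k-1}+\frac{C\ell HR}{G_k}\Big\}.\tag{13}$$
Consider epoch $h=m-k$, and let $t$ attain the maximum in $Z_k$.

Suppose $t\le T_k$. Lemma B.3 and $b\ge x_0$ give $Z_k\le T(x)(y_k-x)$ for some $x\in[x_0,u_k]$. By (2) and (10), this is at most the first term of (13).

Suppose now $t>T_k$. The epoch is on schedule up to $u_k$, and $b\ge u_k$ on $[T_k,t]$. By maximality of $t$, we have $c\le y_k$ on $[0,t)$. Therefore
$$F(a_k)Z_k\le\int_0^t\mathbb E[1-p]\,(y_k-c)\,ds+\mathbb E\Big[\int_0^tp\,(y_k-c)\,ds;\ X\le a_k\Big].$$
The first term equals $\tau(y_k-\beta_{h+1}(\tau))$ with $\tau=\tau_h(t)$. By (5) and convexity of $\Gamma$, it is at most $F(y_{k-1})Z_{k-1}+3R$. By Lemma A.1(iv), the second term is at most
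$$3R+\mathbb E[(y_k-X)P(t,X);X\le a_k].$$
We split $P$ at time $T_k$.

*After $T_k$*, an offer $w\le a_k$ satisfies $\nu(w)\int_{T_k}^tp\le\Lambda L/(u_k-w)$. Also $(y_k-w)/(u_k-w)\le1+k/\zeta$ by (2). This part contributes at most $(1+k/\zeta)R$.

*Before $T_k$*, use $y_k-w\le(x_0-w)_++kG(\hat w)$ and Lemma B.2. The contribution is at most $(1+2k)R+kJ$, where
$$J=\mathbb E[(GT)(\hat X);X\le a_k].$$

We show that $J\le4KF(a_k)/G_k$. If $F(a_k)\le1/2$, then $GT\le GD/q\le2K/G_k$ on $[x_0,a_k]$, which suffices. If $F(a_k)>1/2$, use $(GT)'\le2K/G^2$ to obtain
$$J\le G_0T_0+2K\int_{x_0}^{a_k}\frac q{G^2}\le\frac{2K}{G_k}.$$

Collecting terms gives
$$F(a_k)Z_k\le F(y_{k-1})Z_{k-1}+4kKF(a_k)/G_k+C\ell HR.$$
Since $F(a_k)\ge F_0\ge G_k/2$, this proves (13).

**Step 2: the amplification factors.** By (2), $F(y_{j-1})\le G(y_j)/G(y_{j-1})$. Put $d_j=\alpha_j+\zeta G_j\le(\frac12+\zeta)G_j$. Convexity of $\Gamma$ gives
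$$F(a_j)\ge\frac{\Gamma(a_j)-\Gamma(u_{j-1})}{a_j-u_{j-1}}\ge\frac{G_j-d_j}{G_{j-1}-d_j}.$$
Bernoulli's inequality then yields
$$\frac1{F(a_j)}\le1+\frac2{1-2\zeta}\Big(\frac{G_{j-1}}{G_j}-1\Big)\le\Big(\frac{G_{j-1}}{G_j}\Big)^{2+8\zeta}.$$
Both products telescope. Using $G_m\ge G(y_m)\ge g$, the bound $g^{-8\zeta}\le e^2$ and Lemma B.4, we find
$$\frac1{G_k}\prod_{j=k+1}^m\frac{F(y_{j-1})}{F(a_j)}\le e^2\,\frac{G_k}{G(y_k)}\,\frac{G(y_m)}{G_m^2}\le\frac{e^{C\sqrt\ell}}g.$$

**Step 3: conclusion.** Iterate (13) downwards from $m$, until its first alternative occurs or $k=0$. This gives $Z_m\le e^{C\sqrt\ell}H^2R/g$. We have $R\le CS\log^2(2+t_*)$ and $\ell\le C\log(2H/\epsilon)$. Under the hypothesis of the theorem, the right side of (12) is therefore at most $\epsilon/2$. ∎

*Proof of Remark 3.3.* Let $v_H=0$ and $k_0=\lceil\log_2(4H/\epsilon)\rceil$. We may assume $k_0<H$. Apply the proof above to the first $H-k_0$ epochs, with $x_0=(1-2^{-k_0})\mathbb EX$.

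Only two properties of $x_0$ were used. First, all continuation values are at least $x_0$. This holds initially, and hence always. Second, $F(x_0)\ge G(x_0)/2$ in the nontrivial case $G(x_0)\ge\epsilon/(2H)$. This follows from $F(x_0)\ge\mathbb E(x_0-X)_+\ge G(x_0)-2^{-k_0}$.

We obtain $v_0^{(N)}\ge\Gamma^{H-k_0}(0)-\epsilon$. Concavity of $k\mapsto\Gamma^k(0)$ gives $\Gamma^H(0)-\Gamma^{H-k_0}(0)\le k_0/H$. ∎

### B.2 Proof of Theorem 3.2

Let $\Delta=4\epsilon/H$ and $f=12\Delta$. The offers are:

- one prize, with reward $1/2+4\epsilon$ and probability $1/H$;
- $S-2$ offers with reward $0$, each with probability $f/(S-2)$;
- one common offer, with reward $1/2$ and the remaining probability, which exceeds $1/2$.

Put $s_0=(S-2)/f$ and $t_*=s_0/(2f)$. The assumption on $S$ ensures $S-2>48\Lambda L$.

We first show by backward induction that
$$v_h(s)\le1/2-\Delta\qquad\text{for all }h\text{ and }s\le s_0.\tag{14}$$
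It holds for $v_H=1/2-5\Delta$. Given the claim for $h+1$, we have $c_h(s)\le1/2$ for $s\le s_0$. By Lemma A.1(i), each worthless offer is accepted with probability at least $1/3$ at these times. Hence $v_h(s)\le1/2+\Delta-f/6=1/2-\Delta$.

Next we show that $\tau_h(t_*)<s_0$. Otherwise $\tau_h(t)=s_0$ for some $t\le t_*$, and (14) gives $c_h\le1/2-\Delta$ on $[0,t]$. Applying Lemma A.1(iii) to the two positive offers yields
$$\tau_h(t)\le ft+2\Lambda L/\Delta\le s_0/2+24\Lambda L/f<s_0,$$
a contradiction.

Thus $c_h<1/2$ on $[0,t_*]$. Throughout this period the common offer is accepted with probability at least $1/2$, so $\mathbb Ep_h\ge1/4$.

Now let $\eta N\le Ht_*/16=(S-2)H^3/(73728\,\epsilon^2)$, which covers the range in the theorem. An epoch with $t_h^{(N)}\ge t_*$ satisfies $t_h^{(N)}-t_{h+1}^{(N)}\ge t_*/4$. These differences sum to at most $\eta N$, so there are at most $H/4$ such epochs.

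Every other epoch stops with probability at least $1/4$ under the $N$-th policy. That policy therefore draws at most $H/4+4$ offers in expectation, and
$$v_0^{(N)}\le\tfrac12+4\epsilon\big(\tfrac14+\tfrac4H\big).$$
Accepting only the prize shows that $V^*\ge\frac12+4\epsilon(1-e^{-1}-6/H)$. For $H\ge100$, the difference exceeds $\epsilon$. ∎

### B.3 Proof of Proposition 3.4

(i) The continuation value $c$ is constant while an epoch is trained. Hence $z_h(x)$ has the sign of $x-c$. Since $\psi$ is odd and convex on $[0,\infty)$,
$$e^{|z_h(x)|}\ge|\psi(z_h(x))|\ge\eta_hN_h\nu(x)|x-c|.$$
It follows that $\Gamma(c)-v_h\le S/(\eta_hN_h)$. As $\Gamma$ is 1-Lipschitz, the total error is at most the sum of these terms.

(ii) Take a reward $1$ with probability $1/H$, and $S-1$ equally likely offers with reward $0$. Let $p_h$ be the final acceptance probability of the latter. The estimate of Lemma A.1(i) gives $1/p_h\le2+4\eta_hN_h/(S-1)$.

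Suppose the policy is $\epsilon$-optimal, and let $h<H/2$. From $1-e^{-1}-\epsilon\le v_0\le h/H+\rho_h$ we get $\rho_h\ge1/10$. The optimal continuation value exceeds $1/3$. Decomposing the error over the epochs gives
$$\epsilon\ge\sum_{h<H/2}\rho_h\big(1-\tfrac1H\big)\frac{p_h}3\ge\frac1{60}\sum_{h<H/2}p_h.$$
By Cauchy–Schwarz, $\sum_{h<H/2}1/p_h\ge\lceil H/2\rceil^2/(60\epsilon)$. For $\epsilon\le1/240$, this implies $\sum_{h<H/2}\eta_hN_h\ge(S-1)H^2/(1920\epsilon)$.

(iii) If all $\eta_hN_h\le2^{H/4}$, then $|z_h|\le1/2$ for $h\ge H/4$. These epochs accept with probability at least $1/3$. The policy draws at most $H/4+4$ offers in expectation, and the last paragraph of Appendix B.2 applies. ∎

## C Proofs of Section 4

Dividing rewards by $2\lambda$, and multiplying the step size and clocks by $2\lambda$, leaves the iterates and $U$ unchanged. Lemma A.1(ii)–(iv) and Lemma A.2 therefore hold as stated with $L=\log(1+8\lambda t_*)$. We take $t_*=H^{a+3}$, so that $L,\Lambda=O(\lambda)$ and $R=O(\lambda^4)$.

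Uniformly for $0\le x\le\lambda+1$, we have $q(x)\sim G(x)\sim e^{-x}$, and offers in this range satisfy $\nu(x)\sim e^{-x}/\lambda$. The expectations below are Riemann sums of mesh $1/\lambda$. All $o(1)$ terms are uniform in the level and the epoch.

**Lemma C.1.** *Fix $\gamma\in(\varphi^2,3)$, and choose $\sigma$ with*
$$\frac1{\gamma-1}<\sigma<1-\frac1{(\gamma-1)^2}.$$
*Let $T^+(x)=\lambda^{10}e^{\gamma x}$. For large $H$, all $k\ge0$ and all $h\le H-1-\lambda^2-k$,*
$$b_h(T^+(x))\ge x\qquad\text{for }0\le x\le\log(\lambda+\sigma k).$$

*Proof.* By (9), the level $u_{\lambda^2}$ is at least $\log\lambda$ in the original units. Lemma B.3 and (10) then give $b_h(\lambda^{10})\ge\log\lambda$ for $h\le H-1-\lambda^2$. This is the case $k=0$.

Suppose the claim first fails for some $k\ge1$, at epoch $h$. Let $x\ge\log\lambda$ be the infimum of the failing levels. Then $b_h(t)=x$ at $t=T^+(x)$.

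For an offer $w\le x$ and $s\in[T^+(w),t]$, we have
$$s(b_h(s)-w)\ge\frac s\gamma\log\frac s{T^+(w)}\ge\frac{s-T^+(w)}\gamma.$$
Lemma A.1(iii) gives $P_h(t,w)\le T^+(w)+\gamma\Lambda L/\nu(w)$. For larger offers use $P_h\le t$. Since $\lambda R=o(te^{-x})$, we obtain, with $\tau=\tau_h(t)$,
$$t-\tau\le\Big(\frac\gamma{\gamma-1}+o(1)\Big)te^{-x},\qquad\mathbb E[(x-X)_+P_h(t,X)]\le\Big(\frac1{(\gamma-1)^2}+o(1)\Big)te^{-x}.\tag{15}$$

Let $x'=\log(e^x-\sigma)=x-(\sigma+o(1))e^{-x}$. As $\sigma>1/(\gamma-1)$, the first bound in (15) implies $T^+(x')\le\tau$. The induction hypothesis gives $b_{h+1}(\tau)\ge x'$. Hence
$$\tau\big(\Gamma(b_{h+1}(\tau))-x\big)\ge(1-\sigma+o(1))\,te^{-x}.$$
Since $1-\sigma>(\gamma-1)^{-2}$, this contradicts (6) and (15). ∎

For the opposite direction we use one barrier argument twice. The first use brings us to a scale at which the softness of the policy is negligible.

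**Lemma C.2.** *Consider either of the following parameter choices:*

*(i) $\gamma=3/2$, $t_1=1/(2\lambda)$, $x_1=2$;*

*(ii) a fixed $\gamma\in(1,\varphi^2)$, $t_1=\lambda^{40}$, $x_1=30\log\lambda$.*

*Let $T^-(x)=t_1e^{\gamma(x-x_1-\log\lambda)}$. For large $H$, all $h\le H$ and all $x\in[x_1,\lambda]$, we have $\beta_h(T^-(x))\le x$.*

*Proof.* We treat (i) first and then (ii). In each case we start from
$$\beta_h(t_1)\le x_1\qquad\text{for all }h.\tag{16}$$
In case (i), the rescaled Lemma A.1(i) gives $p_h\in[1/3,2/3]$ up to time $t_1$. Thus $v_h(s)\le\frac23+\frac23v_{h+1}(s)$, and (16) follows by backward induction. In case (ii), (16) follows from the conclusion of case (i) at level $30\log\lambda$.

We now use backward induction on $h$, starting from $\beta_H=\mathbb EX\le1$. For $x\le x_1+\log\lambda$, the claim follows from (16). For larger $x$, let $t=T^-(x)$, $\tau=\tau_h(t)$ and $P=P_h(t,X)$. By (3),
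$$t(\beta_h(t)-x)=\mathbb E[(X-x)P]+\tau(\beta_{h+1}(\tau)-x).\tag{17}$$
The last term is nonpositive by induction. The first is at most $tG(x-1)-\mathbb EP$, which is negative if $\mathbb EP\ge3te^{-x}$.

We may therefore assume $t-\tau=\mathbb EP<3te^{-x}$. The induction hypothesis then gives
$$\beta_{h+1}(\tau)\le x+\gamma^{-1}\log(\tau/t)\le x-\mathbb EP/(\gamma t).$$
With $y=x+1/\gamma$, the right side of (17) is at most
$$\mathbb E[(X-y)P]+o(te^{-x})\le tG(y)-\mathbb E[(y-X)_+P]+o(te^{-x}).\tag{18}$$

It remains to bound $P$ from below. Consider an offer $w\in[x-\log\lambda+1,\,y]$, and put $\bar w=\min\{w,x\}$. Since $\tau_h(s)\le s$, we have $b_h\le\beta_{h+1}$, so the induction hypothesis also bounds $b_h$.

In case (i), $U(s)\ge0$ for $s\le T^-(\bar w)$. Lemma A.1(ii) gives $P_h(t,w)\ge T^-(\bar w)/2$.

In case (ii), $U(s)\ge\nu(w)s/\lambda$ for $s\le T^-(\bar w-1/\lambda)$. Lemma A.1(iii) gives
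$$P_h(t,w)\ge T^-(\bar w-1/\lambda)-O(\lambda^4e^w)=(1-o(1))\,T^-(\bar w),$$
because $T^-(\bar w)e^{-w}\ge\lambda^7/e$.

Set $\omega=1/2$ in case (i) and $\omega=1$ in case (ii). After division by $te^{-x}$, the bound (18) is at most $o(1)$ plus
$$e^{-1/\gamma}-\omega\Big[\int_0^{1/\gamma}\big(\tfrac1\gamma-u\big)e^{-u}du+\int_0^\infty\big(\tfrac1\gamma+u\big)e^{-(\gamma-1)u}du\Big]=e^{-1/\gamma}-\omega\Big[e^{-1/\gamma}-1+\frac1{\gamma-1}+\frac1{(\gamma-1)^2}\Big].$$
In case (i), this is less than $1-5/2$. In case (ii), it equals $1-(\gamma-1)^{-1}-(\gamma-1)^{-2}$, which is negative because $\gamma-1<\varphi$. So (17) is negative for large $H$. ∎

*Proof of Theorem 4.1.* Apply Lemma C.1 with $h=0$ and $k=H-1-\lambda^2$, and use (5). Letting $\gamma\downarrow\varphi^2$ gives
$$\liminf_{H\to\infty}\frac{v_0^{(N)}}{\log H}\ge\min\{1,a/\varphi^2\}.$$

The expected maximum of $H+1$ standard exponentials is at most $1+\log(H+1)$, and this bounds $V^*$. Together with the preceding inequality for $a=3$, it shows that $V^*\sim\log H$. This proves the theorem for $a\ge\varphi^2$.

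For $a<\varphi^2$, choose $\gamma\in(\max\{a,1\},\varphi^2)$. Since $v_0$ is nonnegative and nondecreasing, Lemma C.2(ii) gives
$$(1-1/\lambda)\,v_0^{(N)}\le\beta_0(\lambda\eta N)\le(a/\gamma+o(1))\log H.$$
Letting $\gamma\uparrow\varphi^2$ completes the proof. ∎
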